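# Estimation of the band energy of a regression function using optimal designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the energy of a compactly supported regression function in a dilated symmetric convex frequency band, when the noise is Gaussian and the design may be randomized or sequential. For bounded functions, the sample size needed for a fixed small accuracy is, up to logarithms of the cut-off, the volume of a ball in the Hilbert geometry of the band. For Hölder functions we bound the minimax risk, taken uniformly in the cut-off, from below by the Bickel–Ritov exponent with the dimension replaced by the upper volume entropy of this geometry. This exponent is attained in dimensions up to three, and in any dimension if the smoothness is at most 1/2 or the entropy is maximal or less than two.

*MSC:* Primary 62G05; 62K05; secondary 42B10; 52A20; 94A12

*Keywords:* Hilbert geometry; Minimax rate; Quadratic regression functional; Sequential design; Sinc kernel

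## 1. Introduction

Let $f$ be a real function on $\mathbb R^d$ which vanishes outside the open unit ball $B$, and let the data be

$$Y_k=f(t_k)+\sigma\varepsilon_k,\qquad k=1,\dots,n,$$

with independent standard normal $\varepsilon_k$. The points $t_k\in B$ are chosen by the statistician, who may use an auxiliary random variable independent of the noise. The design is *non-sequential* if the $t_k$ depend on this variable only, and *sequential* if $t_k$ may also depend on $Y_1,\dots,Y_{k-1}$.

Write $\chi_f(\omega)=\int e^{i\omega\cdot x}f(x)\,dx$. For a symmetric convex body $\Omega$ and a cut-off $m\ge1$, our object is the band energy

$$Q_m(f)=(2\pi)^{-d}\int_{m\Omega}|\chi_f|^2=\iint K_m(x-y)f(x)f(y)\,dx\,dy,\qquad K_m(x)=(2\pi)^{-d}\int_{m\Omega}e^{i\omega\cdot x}d\omega .$$

Thus $m\mapsto Q_m(f)$ is the cumulative power spectrum of $f$, and it increases to $\|f\|^2=\int f^2$. For $\Omega=(-1,1)$, $K_m$ is the sinc kernel.

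Bissantz and Holzmann (2007) used this kernel to estimate $\|f\|^2$ from an equidistant design. They noted that its oscillations do no harm, and that other designs are hard to treat by Fourier methods. For independent uniform design points, too, the shape of the kernel plays no role. The U-statistic for $Q_m$ has variance $O(1/n+m^d/n^2)$ for every $\Omega$. For smoothness $s$ this leads to the rate

$$n^{-1/2}+n^{-4s/(4s+d)},$$

which goes back to Bickel and Ritov (1988). See Donoho and Nussbaum (1990), Huang and Fan (1999), Robins et al. (2016) and Juditsky and Nemirovski (2020) for further theory, in all of which the sampling scheme is given.

We ask what can be achieved by the best design. Then the shape of the kernel is decisive. Put

$$M(\omega)=\{h:\omega\pm h\in\Omega\},\qquad V(m)=\int_{(1-1/m)\Omega}\frac{d\omega}{\operatorname{vol}M(\omega)},\qquad \kappa=\limsup_{m\to\infty}\frac{2\log V(m)}{\log m}.\tag{1}$$

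In the Hilbert metric of $\Omega$, the set $(1-1/m)\Omega$ is the ball of radius $\frac12\log(2m-1)$ about the origin, and the infinitesimal unit ball at $\omega$ lies between $M(\omega)$ and $2M(\omega)$. Hence $V(m)$ is, up to constants, the volume of this ball, and $\kappa$ is the upper *volume entropy* of $\Omega$. One has $0\le\kappa\le d-1$, with $\kappa=0$ for polytopes (Tholozan, 2017; Vernicos and Walsh, 2021). A $C^{1,1}$ boundary gives $\kappa=d-1$, and non-integer values occur already in the plane (Berck et al., 2010).

In Section 2 we show that, up to logarithms, $V(m)$ observations are necessary and sufficient to estimate $Q_m(f)$ with fixed small accuracy for bounded $f$. This holds for every $\Omega$ in every dimension. In Section 3 we show that $d$ is to be replaced by $\kappa$ in the exponent of Bickel and Ritov. The lower bound there is general. The upper bound requires $s\le1/2$, $\kappa<2$ or $\kappa=d-1$, one of which always holds if $d\le3$.

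That the choice of measurements helps for Euclidean norms is known from the bandit literature, see Saad et al. (2023) for coordinate queries and Maiti et al. (2026) for arbitrary linear queries. In the other direction, Aaronson and Ambainis (2018) showed that a bilinear form given by the Hadamard matrix requires polynomially many queries, even adaptive ones. In harmonic analysis, Seeger and Ziesler (2001) related Riesz means for planar convex sets to coverings of the boundary by caps. We are not aware of earlier minimax rates for band energies under optimal design.

The geometric and technical lemmas are proved in the Appendix.

## 2. Sample complexity

The following normalization of the band is used throughout.

**Assumption 1.** The set $\Omega$ is open and convex, $\Omega=-\Omega$, and $B\subseteq\Omega\subseteq\rho B$.

Let $\mathcal F_0$ consist of the Borel functions which vanish outside $B$ and satisfy $|f|\le1$. For $s>0$, let $\mathcal F_s\subset\mathcal F_0$ consist of those whose Hölder norm of order $s$ on $\mathbb R^d$ is at most one. We write $R_n^{\rm ns}(m,s)$ and $R_n^{\rm seq}(m,s)$ for

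$$\inf\ \sup_{f\in\mathcal F_s}\big(E_f(\hat Q-Q_m(f))^2\big)^{1/2},$$

where the infimum is over all estimators and all non-sequential or all sequential designs, respectively. Clearly $R_n^{\rm seq}\le R_n^{\rm ns}$. In this section and in the Appendix, the positive constants $c,C$ depend only on $d$, $\rho$ and $s$, unless stated otherwise.

**Theorem 2.** *Under Assumption 1 there is $m_0=m_0(d,\rho)$ such that the following holds for $m\ge m_0$.*

*(i) For all $s\ge0$, $\sigma>0$ and $n\ge1$,*

$$R_n^{\rm ns}(m,s)\ge c\min\Big\{m^{-2s},\frac{\sigma^2V(m)}{n}\Big\},\qquad R_n^{\rm seq}(m,s)\ge c\min\Big\{m^{-2s},\frac{\sigma^2V(m)}{n\sqrt{\log m}}\Big\}.\tag{2}$$

*(ii) For $0<\epsilon<1$ there is $C_\epsilon=C(d,\rho,\epsilon)$ such that $R_n^{\rm ns}(m,0)\le\epsilon$ whenever $\sigma\ge1$ and*

$$n\ge C_\epsilon\,\sigma^2V(m)\log^2V(m).$$

**Remark 1.** For $\sigma\ge1$ and a fixed small accuracy on $\mathcal F_0$, the optimal non-sequential sample size is therefore of order $\sigma^2V(m)$, up to a factor $\log^2V(m)$. A sequential design needs at least the order $\sigma^2V(m)/\sqrt{\log m}$.

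For the cube, which corresponds to the product sinc kernel, $V(m)=(\log m)^d$. For the ball in dimension $d\ge2$ we have $\operatorname{vol}M(\omega)\asymp(1-|\omega|)^{(d+1)/2}$, so that $V(m)\asymp m^{(d-1)/2}$. The variance bound for independent uniform points requires the order $m^{d/2}$ in both cases.

**Remark 2.** If $K_m$ is replaced by $m^dK(m\,\cdot)$ with integrable $K$, the error $O(n^{-1/2})$ is attained on $\mathcal F_0$ uniformly in $m$. One samples pairs of points whose difference has density proportional to $|K(m\,\cdot)|$. Since $V(m)\to\infty$, no design gives even consistency uniformly in $m$ for the sinc kernel.

**Remark 3.** The comparison of the priors below adapts the Gaussian interpolation of Bansal and Sinha (2021), which builds on Raz and Tal (2022), to noisy regression. The main new ingredient is Lemma 5. For every convex band it supplies a difference of two covariances which is uniformly of order $1/V(m)$, and yet changes the band energy by a constant.

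**Proof of Theorem 2.** Write $V=V(m)$. By Lemma 4(a), we can make $V$ as large as we wish by the choice of $m_0$.

We begin the proof of (i) by constructing two Gaussian fields. Fix an even, nonzero $w\in C_c^\infty(B/2)$ with $0\le w\le1$, and put $W=w*w$. As $W(0)>0$, there are $r_0\in(0,1)$ and a real even $\eta\in C_c^\infty(B)$ with $\eta W=1$ on $r_0B$. Take $b$ and $c_0$ from Lemma 5. By Fourier inversion,

$$\int K_mW\eta\chi_b=\int K_m\chi_b=\int_{m\Omega}b\ge c_0 .$$

On $[-\pi,\pi]^d$ we have $\eta(x)\chi_b(x)=\sum_{j\in\mathbb Z^d}\beta_j\cos(j\cdot x)$, where $\beta_j=(2\pi)^{-d}\int b(\omega)\chi_\eta(\omega-j)\,d\omega$. The rapid decay of $\chi_\eta$ and Parseval's identity give

$$\sum_j|\beta_j|\le C,\qquad \sum_j\beta_j^2\le C/V^2.\tag{3}$$

The series converges uniformly, so some finite symmetric partial sum $\Delta$ satisfies

$$\sup|\Delta|\le C/V,\qquad \int K_mW\Delta\ge c_0/2.\tag{4}$$

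List the functions $|\beta_j|^{1/2}\cos(j\cdot x)$ and $|\beta_j|^{1/2}\sin(j\cdot x)$ belonging to its nonzero terms as $e_1,e_2,\dots$, and let $\iota_l$ be the sign of the coefficient belonging to $e_l$. Then

$$\sum_l\iota_le_l(x)e_l(y)=\Delta(x-y).$$

Put $g_z=\sum_l z_le_l$. For $0\le u\le1$ let $\pi_u$ be the law under which the $z_l$ are independent and centred normal, with variance $u$ if $\iota_l=1$ and $1-u$ if $\iota_l=-1$.

The covariance functions of $g_z$ under $\pi_1$ and $\pi_0$ differ by $\Delta$. By (4), the means $q_u=E_{\pi_u}Q_m(wg_z)$ therefore satisfy

$$q_1-q_0\ge c_0/2 .\tag{5}$$

Moreover, $Q_m(\cdot)=\|\Pi\cdot\|^2$ for an orthogonal projection $\Pi$. The variance of $Q_m(wg_z)$ is thus at most twice the squared $L_2$ norm of the covariance kernel of $wg_z$. By (3), this is at most $C/V^2$.

Next we map the fields into $\mathcal F_s$. Let $\psi\in C_c^\infty(B)$ be a probability density and $\psi_h=h^{-d}\psi(\cdot/h)$. For $0<\lambda<1/2$ and $a>0$ set

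$$\tau(y)=\lambda^{-1}\tanh(\lambda y),\qquad h=\lambda/m,\qquad f_z=a\,\psi_h*\big(w\,\tau(g_z)\big).$$

We have $|\tau(y)|\le|y|$ and $|\tau(y)-y|\le\lambda^2|y|^3$, and $|\chi_\psi(h\omega)-1|\le\rho\lambda$ on $m\Omega$. Hence

$$|a^{-2}Q_m(f_z)-Q_m(wg_z)|\le2\|wg_z\|\big(\rho\lambda\|wg_z\|+\lambda^2\|wg_z^3\|\big).$$

The right-hand side has mean at most $C\lambda$, because $\operatorname{Var}g_z(x)\le C$ by (3). We can therefore fix $\lambda$ and $m_0$, depending only on $d$ and $\rho$, so that

$$\pi_u\big(|a^{-2}Q_m(f_z)-q_u|>c_0/8\big)\le1/8,\qquad u=0,1.\tag{6}$$

Since $|\tau|\le1/\lambda$, the Hölder norm of $f_z$ is at most $Cam^s$. Thus $f_z\in\mathcal F_s$ for every $z$ if $a\le cm^{-s}$.

We now bound the total variation distance between the laws of the data under the two priors. Replacing $a$ by $a/\sigma$, we may take $\sigma=1$ in this step. Fix a design and an event $\mathcal A$, and let $H(z)=P_{f_z}(\mathcal A)$. For every sequential design, the likelihood ratio of $f_z$ with respect to the zero function is

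$$\exp\sum_k\big(Y_kf_z(t_k)-f_z(t_k)^2/2\big).$$

As $f_z$ has bounded derivatives in $z$, so has $H$, and the heat equation gives

$$E_{\pi_1}H-E_{\pi_0}H=\frac12\int_0^1E_{\pi_u}\sum_l\iota_l\partial_l^2H\,du.\tag{7}$$

For fixed $z$, put $\Gamma(x,y)=\sum_l\iota_l\partial_lf_z(x)\partial_lf_z(y)$ and $\gamma=\sum_l\iota_l\partial_l^2f_z$. Differentiating the likelihood twice, we find

$$\sum_l\iota_l\partial_l^2H(z)=E_{f_z}\mathbf 1_{\mathcal A}\sum_{k=1}^n\Big(2\varepsilon_kS_k(t_k)+(\varepsilon_k^2-1)\Gamma(t_k,t_k)+\varepsilon_k\gamma(t_k)\Big),\tag{8}$$

where $S_k(x)=\sum_{j<k}\varepsilon_j\Gamma(x,t_j)$. With $v=w\,\tau'(g_z)$, which is bounded by one,

$$\Gamma(x,y)=a^2\iint\psi_h(x-x')\psi_h(y-y')v(x')v(y')\Delta(x'-y')\,dx'dy',\qquad \gamma=a\Delta(0)\,\psi_h*\big(w\,\tau''(g_z)\big).$$

Thus $|\Gamma|\le G:=Ca^2/V$ and $|\gamma|\le Ca/V$. The summands in (8) are martingale differences, so the modulus of (8) is at most

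$$C\Big(\sum_kES_k(t_k)^2\Big)^{1/2}+C\sqrt n\,(G+a/V).\tag{9}$$

For a non-sequential design, conditioning on the design gives $ES_k(t_k)^2\le nG^2$.

For a sequential design, the formula for $\Gamma$ shows that $S_k=\psi_h*S_k^0$, where $S_k^0$ vanishes outside $B$. For each $x$, $S_k^0(x)$ is a sum of the $\varepsilon_j$ with predictable coefficients bounded by $G$. It is therefore sub-Gaussian, and $E|S_k^0(x)|^p\le(CpnG^2)^{p/2}$ for $p\ge2$. Hölder's inequality with $p=\log m$ yields

$$E\sup_xS_k(x)^2\le Ch^{-2d/p}\Big(\int_BE|S_k^0(x)|^pdx\Big)^{2/p}\le CnG^2\log m .$$

Let $\ell=1$ in the non-sequential case and $\ell=\sqrt{\log m}$ in the sequential case. By (7) and (9), with $\sigma$ restored, the total variation distance is at most

$$\frac CV\Big(\frac{na^2\ell}{\sigma^2}+\frac{\sqrt n\,a}{\sigma}\Big).$$

This is at most $1/4$ if $a^2=c\min\{m^{-2s},\sigma^2V/(n\ell)\}$ with $c$ small. For any estimator, the test which compares $\hat Q$ with $a^2(q_0+q_1)/2$ then errs with probability at least $3/8$ under one of the priors. Under that prior, (5) and (6) show that $|\hat Q-Q_m(f_z)|\ge c_0a^2/8$ with probability at least $1/4$. This proves (2).

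For (ii), take the functions $\phi_\theta$ of Lemma 4, and let $K_{\theta,m}$ have Fourier transform $\phi_\theta(\cdot/m)$. Then $\|K_{\theta,m}\|_1\le C$. By Lemmas 4(c) and 6, for $L\ge4$ and $f\in\mathcal F_0$,

$$0\le Q_m(f)-\sum_{\theta\in\Theta(L)}\|K_{\theta,m}*f\|^2\le Cm/L .$$

Choose $L$ of order $m/\epsilon$ so that this is at most $\epsilon/2$. The sum is bounded by $\operatorname{vol}B$, and it has at most $CV(L)\le C_\epsilon V$ terms by Lemma 4(a,b). Lemma 7 estimates it with root mean squared error at most $C_\epsilon\sigma(V/n)^{1/2}\log V$, and (ii) follows. □

## 3. Minimax rates

We now fix $\Omega$, $s>0$ and $\sigma>0$, on which constants may depend, and consider all cut-offs. Put

$$R_n=\sup_{m\ge1}R_n^{\rm seq}(m,s),\qquad r=\min\Big\{\frac12,\frac{4s}{4s+\kappa}\Big\}.$$

In $R_n$ the design may be sequential and tailored to $m$. The upper bound below uses neither freedom.

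**Theorem 3.** *Let Assumption 1 hold.*

*(i) We have $R_n\ge cn^{-1/2}$ and $\limsup_{n}\log R_n/\log n\ge-r$. If the upper limit in (1) is a limit, then $R_n\ge n^{-r+o(1)}$.*

*(ii) Assume in addition that*

$$s\le1/2\quad\text{or}\quad\kappa<2\quad\text{or}\quad\kappa=d-1.\tag{10}$$

*Then for each $n$ there are one non-sequential design, and estimators $\hat Q_m$ based on it, such that*

$$\sup_{m\ge1}\ \sup_{f\in\mathcal F_s}\big(E_f(\hat Q_m-Q_m(f))^2\big)^{1/2}\le n^{-r+o(1)}.$$

*If $s>\kappa/4$, the left-hand side is $O(n^{-1/2})$. In particular, under (10),*

$$\limsup_{n\to\infty}\frac{\log R_n}{\log n}=-\min\Big\{\frac12,\frac{4s}{4s+\kappa}\Big\}.$$

**Remark 4.** Under (10), the threshold for $\sqrt n$-consistency moves from $s=d/4$ to $s=\kappa/4$. In $\mathbb R^3$ it is $0$ for a cube, $1/4$ for a circular cylinder and $1/2$ for a ball; note that $V$ is multiplicative under Cartesian products. For polytopes in any dimension, every positive smoothness suffices. For the radial power spectrum, no design saves more than one dimension.

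**Remark 5.** We have not proved the upper bound when $s>1/2$ and $2\le\kappa<d-1$, a case which requires $d\ge4$. The difficulty comes from frequencies within a bounded distance of the boundary of $m\Omega$. Keeping only the terms $j\le i+1$ in (11) below gives the stated rate without (10), but for a target which lies between $Q_{m-1}(f)$ and $Q_m(f)$.

**Remark 6.** The upper bounds in Theorems 2 and 3 only use that the $\varepsilon_k$ are independent and centred, with variance at most one.

**Proof of Theorem 3.** (i) Take a nonzero $f_0\ge0$ with $2f_0\in\mathcal F_s$. Under any design, the Kullback–Leibler divergence between $f_0$ and $(1+n^{-1/2})f_0$ is at most $\|f_0\|_\infty^2/(2\sigma^2)$. Since $Q_1(f_0)>0$, the two-point bound gives $R_n\ge cn^{-1/2}$.

Next, let $m\to\infty$ along a sequence with $V(m)=m^{\kappa/2+o(1)}$, and put $n=\lceil m^{2s+\kappa/2}\rceil$. Then (2) gives $R_n\ge n^{-4s/(4s+\kappa)+o(1)}$. If the limit in (1) exists, we can take $m=n^{2/(4s+\kappa)}$ for every large $n$.

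(ii) With $\zeta$ and $\phi_\theta$ as in the Appendix, we have $\mathbf 1_\Omega=1-\zeta^2+\sum_\theta(\zeta\phi_\theta)^2$. Group the indices into the layers

$$\Theta_j=\{\theta\in\Theta:2^{-j-1}<\delta(\theta)\le2^{-j}\},\qquad j\ge0 .$$

Then

$$Q_m(f)=\|f\|^2-Q_{m,-1}(f)+\sum_{j\ge0}Q_{m,j}(f),\tag{11}$$

where $Q_{m,-1}$ and $Q_{m,j}$ are the integrals of $(2\pi)^{-d}|\chi_f|^2$ against $\zeta^2(\cdot/m)$ and $\sum_{\theta\in\Theta_j}(\zeta\phi_\theta)^2(\cdot/m)$, respectively.

Let $2^i\le m<2^{i+1}$ and $k=\max(i,j)$. By Lemma 6,

$$Q_{m,j}(f)\le C4^{-is}\min\{1,2^{i-j}\},\qquad j\ge-1.\tag{12}$$

Each $Q_{m,j}$ is a sum of at most $CV(2^{k+2})$ terms of the form $\|K*f\|^2$. For $j\ge0$, Lemma 4(c) bounds the kernel belonging to $\theta$ by

$$C2^{id}\det A_\theta\,(1+2^i|A_\theta x|)^{-d-1}.$$

For $j=-1$ the kernel is dominated by the unit mass at zero plus $C2^{id}(1+2^i|x|)^{-d-1}$. These envelopes have bounded mass and depend on $m$ only through $i$. Hence Lemma 7 provides, for each pair $(i,j)$, one design which serves all $m\in[2^i,2^{i+1})$.

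We allow this design $cn(i+1)^{-2}(j+2)^{-2}$ observations, with $c$ so small that the total is at most $n/3$. All but finitely many pairs receive no observation and are estimated by zero. Another $n/3$ observations estimate $\|f\|^2$ with error $O(n^{-1/2})$, by Lemma 7 applied to the unit mass.

Suppose first that $s\le1/2$. Then (12) gives $Q_{m,j}\le C4^{-sk}$. Let $\kappa'>\kappa$. Any power of $k$ times $V(2^{k+2})$ is $O(2^{k\kappa'/2})$, so the root mean squared error for $Q_{m,j}$ is at most

$$C\min\{4^{-sk},\,2^{k(\kappa'/4-s)}n^{-1/2}\},$$

with $C$ depending on $\kappa'$. For given $i$ and $k$ there are at most $k+2$ values of $j$. By Minkowski's inequality the total error is, uniformly in $m$ and $f$, at most

$$Cn^{-1/2}+C\sum_{k\ge0}(k+2)\min\{4^{-sk},\,2^{k(\kappa'/4-s)}n^{-1/2}\}.\tag{13}$$

If $s>\kappa/4$, we take $\kappa'<4s$, and (13) is $O(n^{-1/2})$. Otherwise we split the sum at $2^k=n^{2/(4s+\kappa')}$ and obtain $O(n^{-4s/(4s+\kappa')}\log n)$. As the procedure does not depend on $\kappa'$, this is the assertion.

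If $s>1/2$ and $\kappa<2$, then (12) remains true with $1/2$ in place of $s$, and the same argument gives $O(n^{-1/2})$.

Finally let $\kappa=d-1$. The bound $Q_{m,j}\le C4^{-sk}$ holds for every $s$ when $j\le i$, so these terms contribute at most (13). The remaining terms sum to

$$T(f)=\sum_{j>i}Q_{m,j}(f)=\iint K(x-y)f(x)f(y)\,dx\,dy .$$

Since $|\chi_f|^2$ is even, we may take $K$ real and even. Its Fourier transform has values in $[0,1]$ and is supported in a shell of volume at most $Cm^{d-1}$. Choose the last third of the design points independently and uniformly in $B$. The U-statistic with kernel $(\operatorname{vol}B)^2K(t_k-t_l)Y_kY_l$ is unbiased for $T(f)$, and by Hoeffding's decomposition its variance is at most

$$C\big(\|K*f\|^2/n+\|K\|^2/n^2\big)\le C\big(1/n+m^{d-1}/n^2\big).$$

We use it for $m\le n^{2/(4s+d-1)}$. For larger $m$ we estimate $T(f)\le Cm^{-2s}$ by zero. In both cases the error is $O(n^{-1/2}+n^{-4s/(4s+d-1)})$. □

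## Appendix

Assumption 1 is in force. For $\omega\in\Omega$ let $\delta(\omega)=1-\inf\{t>0:\omega\in t\Omega\}$, a positive concave function. Fix a smooth $\zeta:\mathbb R^d\to[0,1]$ which vanishes on $B/2$ and equals one outside $3B/4$.

We use a self-concordant barrier for $\Omega$ (Nesterov and Nemirovskii, 1994, Section 2.5; Nesterov, 2004, Sections 4.1–4.2). This is a convex $C^3$ function $F$ on $\Omega$ with positive definite Hessian and the following properties. Put $A_\omega=(\nabla^2F(\omega))^{-1/2}$ and $\|h\|_\omega=|A_\omega^{-1}h|$. There is a constant $D\ge1$, depending only on $d$, such that for all $\omega,\omega'\in\Omega$:

- **(B1)** If $t=\|h\|_\omega<1$, then $\omega+h\in\Omega$ and $(1-t)\|\cdot\|_\omega\le\|\cdot\|_{\omega+h}\le(1-t)^{-1}\|\cdot\|_\omega$.
- **(B2)** $|A_\omega\nabla F(\omega)|\le D$.
- **(B3)** If $\nabla F(\omega)\cdot(\omega'-\omega)\ge0$, then $\|\omega'-\omega\|_\omega\le D$.
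- **(B4)** $(\nabla F(\omega')-\nabla F(\omega))\cdot(\omega'-\omega)\ge t^2/(1+t)$, where $t=\|\omega'-\omega\|_\omega$.

If $h\in M(\omega)$, then (B3) applies to one of the points $\omega\pm h$. Together with (B1) this gives

$$A_\omega B\subseteq M(\omega)\subseteq DA_\omega\bar B.\tag{14}$$

The covering in the next lemma is of a familiar type, cf. Abdelkader and Mount (2018).

**Lemma 4.** *(a) We have $V(2)\le1$. For $m\ge2$, $V(2m)\le3^dV(m)$ and $V(m)\ge c\log m$.*

*(b) There is a countable set $\Theta\subset\Omega$ with $\|\theta'-\theta\|_\theta\ge1/8$ for all distinct $\theta,\theta'\in\Theta$, such that for $L\ge4$ the set $\Theta(L)=\{\theta\in\Theta:\delta(\theta)\ge1/L\}$ has between $cV(L)$ and $CV(L)$ elements.*

*(c) There are real $\phi_\theta\in C_c^\infty(\Omega)$ with $\sum_{\theta\in\Theta}\phi_\theta^2=\mathbf 1_\Omega$ and $\delta\le\frac32\delta(\theta)$ on the support of $\phi_\theta$. The inverse Fourier transforms of $\phi_\theta$ and $\zeta\phi_\theta$ are bounded in modulus by $C\det A_\theta\,(1+|A_\theta x|)^{-d-1}$.*

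**Proof.** (a) On $\Omega/2$ we have $M(\omega)\supseteq\Omega/2$, so $V(2)\le1$. Let $t=(1-1/m)/(1-1/(2m))\ge2/3$. If $\omega\in(1-1/(2m))\Omega$, then $(2-t)\omega\in\Omega$, and so $M(\omega)\supseteq M(t\omega)/2$ by convexity. The substitution $\omega'=t\omega$ gives $V(2m)\le(2/t)^dV(m)$.

A supporting hyperplane at the boundary point in the direction of $\omega$ confines $M(\omega)\subseteq\rho B$ to a slab of width $2\rho\delta(\omega)$. Thus $\operatorname{vol}M(\omega)\le C\delta(\omega)$, and integration gives the logarithmic bound.

(b) Let $\Theta$ be maximal with the stated separation, and put $E_\theta(t)=\theta+tA_\theta B$. By (B1), the sets $E_\theta(1/7)$ cover $\Omega$ and the sets $E_\theta(1/20)$ are disjoint. By (B1) and (14), all of them have measure between $c$ and $C$ with respect to $d\omega/\operatorname{vol}M(\omega)$.

Since $\delta$ is concave and positive on $E_\theta(1)$, it lies between $\delta(\theta)/2$ and $3\delta(\theta)/2$ on $E_\theta(1/2)$. Hence $V(L/2)\le C\#\Theta(L)$ and $\#\Theta(L)\le CV(2L)$. Now apply (a).

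(c) If $\omega\in E_\theta(1/2)$, the norms $\|\cdot\|_\theta$ and $\|\cdot\|_\omega$ agree within a factor two. Comparing the volumes of the disjoint sets $E_\theta(1/20)$ shows that each $\omega$ lies in at most $C$ of the sets $E_\theta(1/2)$. Moreover $\|A_{\theta'}^{-1}A_\theta\|\le4$ whenever two of these sets meet.

Take a real $\varphi\in C_c^\infty(B/2)$ which equals one on $B/7$, and define

$$\varphi_\theta(\omega)=\varphi(A_\theta^{-1}(\omega-\theta)),\qquad \phi_\theta=\varphi_\theta\Big(\sum_{\theta'}\varphi_{\theta'}^2\Big)^{-1/2}.$$

The functions $u\mapsto\phi_\theta(\theta+A_\theta u)$ are supported in $B/2$, and their derivatives of each order are bounded uniformly in $\theta$. The same holds for $\zeta\phi_\theta$, since $\|A_\theta\|\le\rho$. Integration by parts gives the bound on the transforms. □

**Lemma 5.** *Let $0<r_0<1$. There are constants $c_0>0$, $m_0$ and $C$, depending only on $d$, $\rho$ and $r_0$, such that for $m\ge m_0$ there is a real even Schwartz function $b$ with*

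$$\|b\|_1\le1,\qquad\int_{m\Omega}b\ge c_0,\qquad\operatorname{supp}\chi_b\subset r_0B,\qquad\sup|\chi_b|\le C/V(m).$$

**Proof.** We first prove the following claim, with $c_0$ depending only on $d$. Let $P$ be convex with $B\subseteq P\cap(-P)\subseteq D\bar B$, and let $|v|\le D$. Then there is a complex Schwartz function $\beta$ with

$$\|\beta\|_1\le1,\qquad\operatorname{supp}\chi_\beta\subset v+B/18,\qquad\Big|\int_P\beta\Big|\ge c_0.\tag{15}$$

If not, there are pairs $(P_k,v_k)$ for which the supremum of $|\int_{P_k}\beta|$, over all $\beta$ with the first two properties, tends to zero. By Blaschke's selection theorem we may assume that $v_k\to v$ and that $P_k$ converges locally to a closed convex set $P$. Then $\mathbf 1_{P_k}\to\mathbf 1_P$ almost everywhere, and $P$ satisfies the same inclusions.

A compact subset of $v+B/18$ lies in $v_k+B/18$ for large $k$. So $\int_P\beta=0$ whenever $\chi_\beta\in C_c^\infty(v+B/18)$. This means that the distributional Fourier transform of $\mathbf 1_P$ vanishes on an open ball.

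Since $P\cap(-P)$ is bounded, $P$ contains no line. It is therefore contained in an intersection of $d$ half-spaces with linearly independent normals. Consequently $z\mapsto\int_Pe^{iz\cdot u}du$ is holomorphic for $\operatorname{Im}z$ in an open convex cone, and its distributional boundary value is the Fourier transform of $\mathbf 1_P$. A holomorphic function on such a tube whose boundary value vanishes on a nonempty open set is identically zero (Streater and Wightman, 1964, Theorem 2-17). But our function is positive for purely imaginary $z$. This contradiction proves the claim.

For $\theta\in\Theta$ put $x_\theta=\nabla F(\theta)$. By (14) and (B2), the claim applies to $P=A_\theta^{-1}(\Omega-\theta)$ and $v=A_\theta x_\theta$. Multiply the resulting function $\beta_\theta$ by a number of modulus one so that its integral over $P$ is positive, and set

$$b_\theta(\omega)=(\det A_\theta)^{-1}\beta_\theta(A_\theta^{-1}(\omega-\theta)).$$

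Then $\|b_\theta\|_1\le1$ and $\int_\Omega b_\theta\ge c_0$. The transform $\chi_{b_\theta}$ is bounded by one and supported in

$$U_\theta=\{x:|A_\theta(x-x_\theta)|<1/18\}.$$

These sets are pairwise disjoint. Indeed, suppose that $x\in U_\theta\cap U_{\theta'}$ with $\theta\ne\theta'$. Put $h=\theta'-\theta$ and $t=\max(\|h\|_\theta,\|h\|_{\theta'})\ge1/8$. Then (B4) gives the contradiction

$$\frac t9\le\frac{t^2}{1+t}\le(x-x_\theta)\cdot h-(x-x_{\theta'})\cdot h<\frac{2t}{18}.$$

If $\theta\in\Theta(L)$, then $B/L\subseteq M(\theta)$, so $\|A_\theta^{-1}\|\le DL$ by (14). Hence $U_\theta\subset D(D+1)LB$.

Take $L=r_0m/(D(D+1))$, which is at least $4$ for $m\ge m_0$, and let $\bar b$ be the average of the $b_\theta$ over $\Theta(L)$. By disjointness and Lemma 4(a,b),

$$\sup|\chi_{\bar b}|\le1/\#\Theta(L)\le C/V(m).$$

As $\Omega$ is symmetric, the even part of $m^{-d}\operatorname{Re}\bar b(\cdot/m)$ has all the required properties. □

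**Lemma 6.** *Let $s\ge0$, $f\in\mathcal F_s$, $m\ge1$ and $t>0$, and put $S=\{\omega\in m\Omega:|\omega|\ge m/2,\ \delta(\omega/m)\le t\}$. Then*

$$\int_{|\omega|\ge m/2}|\chi_f|^2\le Cm^{-2s},\qquad\int_S|\chi_f|^2\le Cm^{1-2s}t .$$

**Proof.** Let $u_l$ be the difference of $f$ of order $p=\lfloor s\rfloor+1$, with step $1/(\rho m)$ in the $l$th coordinate. Then $u_l$ vanishes outside $(p+1)B$ and $\|u_l\|\le Cm^{-s}$. Since $|\chi_{u_l}(\omega)|=|2\sin(\omega_l/(2\rho m))|^p|\chi_f(\omega)|$, we have

$$|\chi_f|^2\le C\sum_l|\chi_{u_l}|^2\qquad\text{for } m/2\le|\omega|\le\rho m .$$

For $s>0$ the first bound follows by summing over dyadic annuli. For $s=0$ it follows from Parseval's identity.

Take $v\in C_c^\infty$ equal to one on $(p+1)B$. From $u_l=u_lv$ and the Cauchy–Schwarz inequality we get $|\chi_{u_l}|^2\le C|\chi_{u_l}|^2*|\chi_v|$. Therefore

$$\int_S|\chi_f|^2\le Cm^{-2s}\sup_\xi\int_S|\chi_v(\omega-\xi)|\,d\omega .$$

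For any unit ball $B'$, the points of $S\cap B'$ lie in the convex set $m\Omega\cap B'$, within distance $\rho mt$ of its boundary. The surface area of this set is at most that of $B'$, so $\operatorname{vol}(S\cap B')\le Cmt$. As $\chi_v$ decays rapidly, the supremum is at most $Cmt$. □

The last lemma estimates a sum of filter energies with an error proportional to the square root of a bound on that sum. This is what makes the cost nearly linear in the number of filters. Random sampling of a filter output is used in sparse Fourier algorithms (Gilbert et al., 2002). The dyadic trade-off between points and replicates appears in Jamieson et al. (2016) and Saad et al. (2023), and in multilevel simulation (Giles and Haji-Ali, 2019).

**Lemma 7.** *Let $\bar K_1,\dots,\bar K_N$ be nonzero positive measures on $\mathbb R^d$ of mass at most $C_0$, and let $e>0$ and $n>0$ be real numbers. There is a non-sequential design with at most $n$ points, depending only on these quantities and $\sigma$, with the following property. For any complex measures with $|K_l|\le\bar K_l$, the functional $T(f)=\sum_l\|K_l*f\|^2$ has an estimator with root mean squared error at most*

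$$C\min\Big\{e,\ \Big(\frac{\lceil\sigma^2\rceil Ne}{n}\Big)^{1/2}\log\Big(2+\frac Ne\Big)\Big\}$$

*for all $f\in\mathcal F_0$ with $T(f)\le e$. Here $C$ depends only on $d$ and $C_0$.*

**Proof.** The bound $e$ is attained by the zero estimator. For the other bound we may assume $\sigma\le1$, by averaging $\lceil\sigma^2\rceil$ replicates at each design point.

Put $P_l=\bar K_l*\mathbf 1_B$ and $Z=\sum_l\|P_l\|^2$. By Young's inequality, $Z\le CN$. Let $\mu$ be the law of $z=(l,x,\mathrm p)$, where $(l,x)$ has density $P_l(x)^2/Z$ and, independently, $\mathrm p$ is $\operatorname{Re}$ or $\operatorname{Im}$ with equal probability. Define

$$g(z)=\frac{\mathrm p\big((K_l*f)(x)\big)}{2P_l(x)}.$$

Then $|g|\le1$ and $T(f)=8Z\int g^2d\mu$. In particular $\int g^2d\mu\le\lambda:=\min\{1,e/(8Z)\}$.

A *query* at $z$ draws $u$ from the law $\mathbf 1_B(x-u)\bar K_l(du)/P_l(x)$, observes $Y$ at $x-u$, and returns

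$$\tfrac12\,\mathrm p\Big(Y\,\frac{dK_l}{d\bar K_l}(u)\Big).$$

Given $z$, repeated queries are independent, with mean $a=g(z)$ and variance at most one. The design points do not depend on the $K_l$. It now suffices to estimate $\int g^2d\mu$ from at most $n$ preassigned queries with mean squared error at most

$$C\lambda(J+1)^2/n,\qquad J=\lceil\log_4(1/\lambda)\rceil.\tag{16}$$

For $0\le i<J$, the $i$th test at $z$ forms $2J+1$ means of $4^i$ fresh queries each. It *fires* if the median of their absolute values exceeds $9\cdot2^{-i}$. By Chebyshev's inequality, a mean deviates from $a$ by $8\cdot2^{-i}$ or more with probability at most $1/64$. A majority of the means does so with probability at most $2^{2J+1}64^{-J-1}\le16^{-J}$. This bounds the probability of firing if $2^i|a|\le1$, and the probability of not firing if $2^i|a|\ge17$.

Let $I$ be the index of the first test which fires, with $I=J$ if none does. The event $\{I=j\}$ is determined by the tests with $i\le j$.

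Let $\nu\ge1$ be an integer. For each $j=0,\dots,J$, draw $\nu4^{J-j}$ independent points from $\mu$. At each of them, run the tests with $i\le j$ and compute the product $U_j$ of two further means of $4^j$ queries. Average $U_j\mathbf 1\{I=j\}$ over these points, and add the averages over $j$. This uses at most $C\nu4^J(J+1)^2$ queries, all chosen in advance.

Given $z$, $U_j$ is independent of $I$ and has mean $a^2$. As $\sum_jP(I=j\mid z)=1$, the estimator is unbiased for $\int g^2d\mu$. Its variance is at most

$$\frac1{\nu4^J}\int\sum_{j=0}^J4^j(a^2+4^{-j})^2P(I=j\mid z)\,\mu(dz).$$

We split the sum into three ranges.

- If $2^j|a|\le1$, the term is at most $4\cdot4^{-j}16^{-J}$ for $j<J$, and at most $4\cdot4^{-J}$ for $j=J$.
- At most six indices satisfy $1<2^j|a|<34$, and each contributes at most $Ca^2$.
- If $2^j|a|\ge34$, then $j\ge1$, and $I=j$ requires that test $j-1$ does not fire. The term is at most $4\cdot4^j16^{-J}$.

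The sum is thus at most $C(a^2+4^{-J})$, and the variance is at most $C\lambda/(\nu4^J)$. Taking $\nu$ as large as the budget permits gives (16). If the budget does not permit $\nu=1$, then $n\le C4^J(J+1)^2$. In that case the zero estimator has squared error at most $\lambda^2\le4\lambda4^{-J}$, which again gives (16). □

The identity $\sum_jP(I=j\mid z)=1$ compares tests run for different values of $j$. Remark 6 is therefore to be read with identically distributed errors, as in the model of Section 1.

## References

Aaronson, S., Ambainis, A., 2018. Forrelation: a problem that optimally separates quantum from classical computing. SIAM J. Comput. 47, 982–1038.

Abdelkader, A., Mount, D.M., 2018. Economical Delone sets for approximating convex bodies. In: Proc. 16th Scandinavian Symposium and Workshops on Algorithm Theory, Article 4.

Bansal, N., Sinha, M., 2021. k-Forrelation optimally separates quantum and classical query complexity. In: Proc. 53rd ACM Symposium on Theory of Computing, pp. 1303–1316.

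Berck, G., Bernig, A., Vernicos, C., 2010. Volume entropy of Hilbert geometries. Pacific J. Math. 245, 201–225.

Bickel, P., Ritov, Y., 1988. Estimating integrated squared density derivatives: sharp best order of convergence estimates. Sankhya Ser. A 50, 381–393.

Bissantz, N., Holzmann, H., 2007. Estimation of a quadratic regression functional using the sinc kernel. J. Statist. Plann. Inference 137, 712–719.

Donoho, D.L., Nussbaum, M., 1990. Minimax quadratic estimation of a quadratic functional. J. Complexity 6, 290–323.

Gilbert, A.C., Guha, S., Indyk, P., Muthukrishnan, S., Strauss, M., 2002. Near-optimal sparse Fourier representations via sampling. In: Proc. 34th ACM Symposium on Theory of Computing, pp. 152–161.

Giles, M.B., Haji-Ali, A.-L., 2019. Multilevel nested simulation for efficient risk estimation. SIAM/ASA J. Uncertain. Quantif. 7, 497–525.

Huang, L.-S., Fan, J., 1999. Nonparametric estimation of quadratic regression functionals. Bernoulli 5, 927–949.

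Jamieson, K., Haas, D., Recht, B., 2016. On the detection of mixture distributions with applications to the most biased coin problem. arXiv:1603.08037.

Juditsky, A., Nemirovski, A., 2020. Estimating linear and quadratic forms via indirect observations. Bernoulli 26, 2639–2669.

Maiti, A., Xu, Y., Jamieson, K., 2026. On the power of adaptivity for ε-best arm identification in linear bandits. arXiv:2605.15663.

Nesterov, Y., 2004. Introductory Lectures on Convex Optimization. Kluwer, Boston.

Nesterov, Y., Nemirovskii, A., 1994. Interior-Point Polynomial Algorithms in Convex Programming. SIAM, Philadelphia.

Raz, R., Tal, A., 2022. Oracle separation of BQP and PH. J. ACM 69, Article 30.

Robins, J., Li, L., Tchetgen Tchetgen, E., van der Vaart, A., 2016. Asymptotic normality of quadratic estimators. Stochastic Process. Appl. 126, 3733–3759.

Saad, E.M., Verzelen, N., Carpentier, A., 2023. Active ranking of experts based on their performances in many tasks. arXiv:2306.02628.

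Seeger, A., Ziesler, S., 2001. Riesz means associated with convex domains in the plane. Math. Z. 236, 643–676.

Streater, R.F., Wightman, A.S., 1964. PCT, Spin and Statistics, and All That. Benjamin, New York.

Tholozan, N., 2017. Volume entropy of Hilbert metrics and length spectrum of Hitchin representations into PSL(3,ℝ). Duke Math. J. 166, 1377–1403.

Vernicos, C., Walsh, C., 2021. Flag-approximability of convex bodies and volume growth of Hilbert geometries. Ann. Sci. Éc. Norm. Supér. 54, 1297–1314.
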